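\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\diag}{\mathrm{diag}}
\numberwithin{equation}{section}

\title[The time needed to escape non-strict saddle points]{A universal bound on the time needed to escape non-strict saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

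\begin{abstract}
Avoidance theorems assert that almost every gradient trajectory leaves a given set of saddle points, but they do not say when. We prove a bound on the escape time that holds for every real-analytic function and metric, in every dimension, with no assumption on the critical points. Outside a set of initial points of volume $\delta$, the trajectories in a compact set have left their last plateau, and converge at a uniform polynomial rate, after a time that is a tower of exponentials in $1/\delta$. The height of the tower does not depend on $\delta$. Polynomial examples show that arbitrarily high towers are needed. The proof blows up the gradient vector field repeatedly, one scale at a time.
\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Gradient methods for nonconvex problems are usually started at a random point, in the expectation that saddle points will then be avoided. For strict saddle points this follows from the center-stable manifold theorem~\cite{Lee}. Achour, Hryniewicz and Westdickenberg~\cite{AHW} proved it for a class of non-strict saddle points, by blowing them up. Such results carry no information about running time. A trajectory may linger near many saddle points in succession, and each of these plateaus may prolong the next. In this paper we determine how severe this effect can be for real-analytic gradient flows.

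\subsection{Basic definitions and statement of main problem}

Throughout, $(M,g)$ is a real-analytic Riemannian manifold of dimension $d$, and $f:M\to\R$ is real-analytic. We write $X=-\nabla f$, $\varphi^t$ for the flow of $X$, and $\vol$ for the Riemannian outer measure. An \textbf{arc} is the restriction of a trajectory to a compact interval. A critical point that is not a local extremum is a \textbf{saddle point}. It is \textbf{non-strict} if the Hessian there has no negative eigenvalue.

For a compact set $\cK\subset M$ and $x\in\cK$, put
\[
\tau_\cK(x)=\inf\{t\ge0:\varphi^t(x)\notin\cK\},\qquad \cK^+=\{x\in\cK:\tau_\cK(x)=\infty\}.
\]
By the inequality of \L ojasiewicz~\cite{Loj} there are $c>0$, $\vartheta\in(\frac12,1)$ and a finite non-empty set $\Sigma\subset\R$ such that
\begin{equation}\label{loj}
\|\nabla f\|\ge c\,\dist(f,\Sigma)^\vartheta\quad\text{on }\cK .
\end{equation}
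Hence the arcs in $\cK$ have uniformly bounded length. Moreover, the trajectory of each $x\in\cK^+$ converges to a critical point $\varphi^\infty(x)$, and $\dist(\varphi^t(x),\varphi^\infty(x))\le C(x)t^{-\alpha}$ for some $\alpha>0$. All the time spent on plateaus is hidden in the constant $C(x)$, which is in general unbounded.

\bigskip

\noindent\textbf{Escape Problem.} How long must one wait until all trajectories, except those starting in a set of volume $\delta$, have left the saddle points to which they do not converge?

\bigskip

For smooth functions there is no general answer. Already on the line, a sufficiently flat critical point makes the waiting time grow faster than any prescribed function of $1/\delta$. Du, Jin, Lee, Jordan, P\'oczos and Singh~\cite{Du} showed that even a chain of strict saddle points can delay gradient descent for a time exponential in the dimension. In the analytic case, single trajectories are now well understood. Their secants converge~\cite{KMP}, and by recent work of Ding~\cite{Ding} and of Do, Jentzen and Kuckuck~\cite{DJK} they enter a subanalytic set only finitely often. These theorems do not say when the last entry takes place.

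\subsection{Main results}

Let $\exp_k$ and $\log_k$ be the $k$-fold iterates of $\exp$ and $\log$. The first result bounds the time of the last entry.

\begin{theorem}\label{thm_settle}
Let $\cK\subset M$ be compact and let $A\subset M$ be subanalytic. There is an integer $k$ with the following property. Let $0<\delta<1$ and $T=\exp_k(1/\delta)$. For all $x\in\cK$ outside a set of volume at most $\delta$, either $\tau_\cK(x)\le T$, or the trajectory of $x$ exists for all $t\ge0$ and $\{\varphi^t(x):t\ge T\}$ is contained in $A$ or in $M\setminus A$.
\end{theorem}

Taking $A=\cK$ gives a bound on escape times.

\begin{corollary}\label{cor_escape}
If $\cK$ is compact and subanalytic, there is $k$ such that
\[
\vol\{x\in\cK:t<\tau_\cK(x)<\infty\}\le\frac1{\log_kt}\qquad\text{for all large }t.
\]
\end{corollary}

Thus avoidance always comes with a rate. Suppose that $\cK$ is a neighborhood of a set $C$ of saddle points and contains no other critical point. If almost no trajectory converges to $C$, as in~\cite[Theorem~1.6]{AHW}, then $\vol(\cK^+)=0$ and $\vol\{\tau_\cK>t\}\le1/\log_kt$.

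Theorem~\ref{thm_settle} is deduced from two local statements. A \textbf{box} is a compact rectangle in an analytic chart of $M$. \textbf{Definable} means definable, with parameters, in the real field with restricted analytic functions and real powers. The intersection of a subanalytic set with a box is definable.

\begin{definition}
A subset $B$ of a box is \textbf{trapping} if every trajectory that starts in $B$ remains in $B$ for all $t\ge0$. It is \textbf{draining} if there is $k$ such that
\[
\vol\{x:\varphi^t(x)\in B\text{ for }0\le t\le\exp_k(1/\delta)\}\le\delta\qquad\text{for all }0<\delta<1 .
\]
\end{definition}

\begin{theorem}\label{thm_local}
Let $Q$ be a box and let $A\subset Q$ be definable. Up to a set of measure zero, $Q$ is a finite union of open definable sets, each of which is trapping or draining and is contained in $A$ or in $Q\setminus A$.
\end{theorem}

\begin{theorem}\label{thm_uniform}
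Let $Q$ be a box and let $A\subset Q$ be definable. There is $n$ such that, for every arc $\gamma$ in $Q$, the set $\gamma^{-1}(A)$ has at most $n$ connected components.
\end{theorem}

Theorem~\ref{thm_local} is the heart of the paper and is proved in Section~\ref{sec_proof}. Theorem~\ref{thm_uniform} is a uniform version of the non-oscillation theorems of~\cite{Ding,DJK}, which are stated for one trajectory at a time. Uniformity is essential here, because every change of region raises the tower. We prove it in Appendix~\ref{app} by adapting Ding's method.

\begin{proof}[Proof of Theorem~\ref{thm_settle}]
Cover $\cK$ by the interiors of finitely many boxes and apply Theorem~\ref{thm_local} in each of them. Let $B_1,\dots,B_m$ be all the resulting sets, and let $Z$ be the union of the remaining null sets. Arcs in $\cK$ have bounded length, so each is a union of a bounded number of arcs lying in single boxes. By Theorem~\ref{thm_uniform} there is therefore an $n$ with the following property: whenever an arc in $\cK$ is cut into $n$ consecutive arcs, one of them lies in $Z$ or in a single $B_i$.

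Let $k_0$ be a common height for the draining sets $B_i$, and let $L$ bound $|\mathrm{div}X|$ on $\cK$. Put
\[
T_0=0,\qquad T_{j+1}=T_j+\exp_{k_0}\bigl(mn\,e^{LT_j}/\delta\bigr).
\]
Then $T_n\le\exp_k(1/\delta)$ for some $k$ independent of $\delta$. Consider the points $x$ with $\tau_\cK(x)>T_n$. At such points the Jacobian determinant of $\varphi^{T_j}$ is at least $e^{-LT_j}$. So, for a given $j<n$ and a given draining $B_i$, those with $\varphi^{[T_j,T_{j+1}]}(x)\subset B_i$ have volume at most $\delta/mn$. Those with $\varphi^{T_j}(x)\in Z$ have volume zero. Outside a set of volume $\delta$, the trajectory thus enters a trapping set $B_i$ by time $T_n$. It then stays in $B_i$, which lies in $A$ or in $M\setminus A$.
\end{proof}

We can now state the main result, which answers the Escape Problem.

\begin{theorem}\label{thm_main}
For every compact set $\cK\subset M$ there are an integer $k$ and $\alpha>0$ with the following property. For every $0<\delta<1$, all $x\in\cK^+$ outside a set of volume at most $\delta$ satisfy
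\[
\dist(\varphi^t(x),\varphi^\infty(x))\le t^{-\alpha}\qquad\text{for all }t\ge\exp_k(1/\delta).
\]
\end{theorem}

\begin{proof}
Choose $\eta>0$ so that distinct points of $\Sigma$ are more than $2\eta$ apart. Apply Theorem~\ref{thm_settle} to the sets $\{f<s+\eta\}$, $s\in\Sigma$, with $\delta/\#\Sigma$ in place of $\delta$, and let $T$ be the largest of the resulting times. Let $x\in\cK^+$ lie in none of the exceptional sets. Put $s=f(\varphi^\infty(x))\in\Sigma$ and $h(t)=f(\varphi^t(x))-s$. Since $h(t)\to0$, we have $0\le h<\eta$ on $[T,\infty)$. There \eqref{loj} gives $\dot h\le-c^2h^{2\vartheta}$ and bounds the remaining length by $Ch^{1-\vartheta}$. Hence
\[
\dist(\varphi^t(x),\varphi^\infty(x))\le C'(t-T)^{-(1-\vartheta)/(2\vartheta-1)},
\]
with $C'$ independent of $x$ and $\delta$. Take $\alpha<(1-\vartheta)/(2\vartheta-1)$ and increase $k$.
\end{proof}

\begin{corollary}\label{cor_mean}
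Assume that $f$ has compact sublevel sets, and let $x$ be a random point with a bounded, compactly supported density. There is $k$ such that
\[
\mathbb E\bigl[f(\varphi^t(x))-f(\varphi^\infty(x))\bigr]\le\frac1{\log_kt}\qquad\text{for all large }t.
\]
\end{corollary}

\begin{proof}
Let $\cK$ be a sublevel set containing the support, so that $\cK^+=\cK$. Theorem~\ref{thm_main} bounds the expectation by $C/\log_kt+Ct^{-\alpha}$. Now increase $k$.
\end{proof}

This covers, for instance, every neural network with analytic activations that is trained with the square loss and weight decay. Our proof uses compactness and gives no value for $k$. We do not know an explicit bound for polynomials in terms of dimension and degree.

\subsection{An example}

The next proposition shows that towers cannot be replaced by anything smaller. It is elementary. Chains in which each plateau prepares a longer one appear in~\cite{Du}, and iterated exponentials along chains of degenerate rest points are familiar from the Dulac problem~\cite{Il}.

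\begin{proposition}\label{prop_sharp}
Let $d\ge2$, let $\R^d$ carry the Euclidean metric, and put
\[
f(x)=\sum_{j=1}^d(1-x_j^4)^2(1+x_{j+1}^2),\qquad x_{d+1}:=0.
\]
Almost every trajectory converges to a global minimizer. However, if $0<\eta\le1/40$ and $x\in(0,\eta)^d$, then $f(\varphi^t(x))>\frac12$ for $t\le\exp_{d-1}(1/\eta)$. In particular, for $\cK=[0,1]^d$, Theorem~\ref{thm_main} fails with $k=d-2$.
\end{proposition}

\begin{proof}
Trajectories are bounded, since $f$ is coercive. With $\zeta_j=1-x_j^4$ and $\zeta_0=0$,
\[
\dot x_j=8x_j^3\zeta_j(1+x_{j+1}^2)-2x_j\zeta_{j-1}^2,\qquad
\dot\zeta_j=-32x_j^6(1+x_{j+1}^2)\zeta_j+8x_j^4\zeta_{j-1}^2 .
\]
Suppose that $x_j(0)\ne0$ and that $\zeta_{j-1}$ decays exponentially. By the first equation $|x_j|$ is bounded away from zero, and by the second $\zeta_j$ decays exponentially. The first claim follows by induction.

The cube $[0,1]^d$ is forward invariant, and in it $\frac d{dt}x_j^{-2}\ge-32$. Let $T_j$ be the first time at which $x_j=1/8$. Then $T_1\ge(\eta^{-2}-64)/32\ge1/\eta$. As long as $x_{j-1},x_j\le1/8$, we have $\dot x_j\le-x_j$. So $x_j(T_{j-1})\le\eta e^{-T_{j-1}}$, and $T_j\ge(\eta^{-2}e^{2T_{j-1}}-64)/32\ge e^{T_{j-1}}$. Before time $T_d$ we have $f>\frac12$, and the distance to the limit is at least $7/8$. For the last claim take $\delta=\eta^d/2$ and let $\eta\to0$.
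\end{proof}

\section{Proof of Theorem~\ref{thm_local}}\label{sec_proof}

In~\cite{AHW} one passes to polar coordinates, rescales time, and obtains a vector field on the sphere of directions. We iterate a construction of this kind along an arbitrary ultrafilter of definable sets. At each step the radius is replaced by the smallest scale that the ultrafilter sees, and the dimension drops. Valuations were used in a related way to desingularize non-oscillating trajectories in dimension three~\cite{CMR}. The link between finitely many scales and iterated exponentials goes back to the theory of Hardy fields~\cite{Ros}.

\subsection{Definable sets and germs}

Besides the basic theory of o-minimal structures~\cite{vdDM}, we use the following facts.
\begin{itemize}
\item[(D1)] Our structure is o-minimal and polynomially bounded. In an elementary extension, a subring that contains $\R$ and is closed under restricted analytic functions and real powers is an elementary substructure~\cite{Miller}.
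\item[(D2)] If $h$ is a definable function on a bounded subset of $\R^d$, then $\vol\{|h|>H\}\le CH^{-\alpha}$ for some $C,\alpha>0$. Indeed, $|h|\le C\,\dist(\cdot,Z)^{-N}$ for a bounded definable $Z$ of dimension less than $d$, and the $\rho$-neighborhood of $Z$ has volume $O(\rho)$.
\item[(D3)] If $h:\R^m\to\R$ is definable and $m\ge1$, there are $C$ and a non-empty closed definable $Z$ of dimension less than $m$, off which $h$ is $C^1$ and $|\nabla h|\le C|h|/\dist(\cdot,Z)$~\cite[Lemma~2.2]{Ding}.
\item[(D4)] A definable subset of $\R^d$ is a finite union of definable sets whose inner distance is at most $C_d$ times the Euclidean distance, where $C_d$ depends only on $d$~\cite{KP}.
\end{itemize}

A \textbf{graph} of dimension $m$ is a definable $C^3$ map $\Gamma$, on an open subset $U$ of $m$-space, such that $\|D\Gamma\|\le2$ and $\pi\circ\Gamma=\mathrm{id}$ for a real linear map $\pi$. The following selection argument is taken from~\cite[Section~3]{Ding}.

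\begin{lemma}\label{lem_graph}
Let $\R\preceq E\preceq K$ be elementary extensions, $I\subset K$ a convex additive subgroup, and $a\in K^n$. Let $m$ be the least dimension of an $E$-definable set that meets $a+I^n$. There are an $E$-definable graph $\Gamma$ of dimension $m$ and a point $b$ with $\Gamma(b)\in a+I^n$, such that $\dist(b,Z)\notin I$ for every non-empty $E$-definable $Z$ of dimension less than $m$. If $m\ge1$, one such set $Z_0\supset\partial U$ satisfies $\|D^2\Gamma\|\le C/\dist(\cdot,Z_0)$ with $C\in\R$.
\end{lemma}

\begin{proof}
Up to a set of smaller dimension, a definable set is a finite union of graphs. See~\cite[Lemma~2.1]{Ding}, whose proof uses only cell decomposition and definable choice and so applies over $E$. By minimality one of the graphs meets $a+I^n$, say in $\Gamma(b)$. Join $b$ by a segment to a nearest point of $\overline Z\cup\partial U$. The lift of this segment ends within $2\,\dist(b,Z)$ of $\Gamma(b)$, at a point of $\Gamma(\overline Z\cap U)\cup(\overline{\Gamma(U)}\setminus\Gamma(U))$. This set has dimension less than $m$, so $\dist(b,Z)\notin I$.

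Let $Z_0$ consist of the origin, $\partial U$, and the boundaries of the sign sets of all second and third partial derivatives of $\Gamma$. Along a coordinate segment that avoids $Z_0$, the derivative of an entry of $D\Gamma$ is monotone and of constant sign. The entry is bounded by $2$, and the last claim follows.
\end{proof}

A \textbf{type} in $\R^d$ is an ultrafilter $p$ of definable sets. It is \textbf{open} if no member has dimension less than $d$. In that case the interior of a member is again a member. The germs along $p$ of definable functions form a real closed field $K$, which is an elementary extension of $\R$. A first-order statement about germs holds in $K$ if and only if it holds pointwise on a member of $p$. We pass freely between these two readings.

For $a,b\in K$ we write $a=O(b)$ if $|a|\le C|b|$ for some real $C>0$, and $a=o(b)$ if this holds for all real $C>0$. A bounded germ is the sum of a real number and an infinitesimal. Let $p$ be open. \textbf{Coordinates} for $K$ are $d$ germs that generate $K$ under definable functions. They define a diffeomorphism, of any prescribed finite regularity, on an open member of $p$, and they can be chosen bounded. A definable vector field acts on $K$ as a derivation.

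If $K\ne\R$, the value group of $K$ is a real vector space of dimension at most $d$~\cite{vdD}. Hence $K$ has a \textbf{smallest scale}: a positive infinitesimal $\eps$ such that every germ is $O(\eps^{-N})$ for some $N$. It defines a valuation
\[
v(a)=\sup\{\gamma\in\R:|a|\le\eps^\gamma\}\in\R\cup\{\infty\}.
\]
The ring $\{v\ge0\}$ is convex. By (D1) and~\cite{vdDL} it contains an elementary substructure $K'\supset\R$ of $K$ that maps isomorphically onto its residue field. So every $a\ne0$ has a \textbf{leading term} $c\,\eps^{v(a)}$ with $c\in K'$.

We may choose bounded coordinates $(u,\eps,y)$ for $K$ in which $u$ are coordinates for $K'$. Let $K'\langle\eps\rangle$ be the field of germs that depend only on $(u,\eps)$. Every member of the type of $(u,\eps)$ contains a set $\{u\in U,\ 0<\eps<\psi(u)\}$, where $U$ is an open member of the type of $u$ and $\psi$ is positive and continuous. Let $\partial$ stand for any of $\partial_{u_i}$ and $\eps\partial_\eps$. Then
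\begin{equation}\label{abh}
v(\partial a)\ge v(a)\qquad\text{for }a\in K'\langle\eps\rangle .
\end{equation}
Otherwise $|\partial a|\ge\eps^\gamma$ and $|a|\le\eps^{\gamma'}$ on such a set, with $\gamma<\gamma'$. As $\eps\to0$, this contradicts the mean value theorem on a fixed segment in $U$, or on $[\eps,2\eps]$.

\subsection{The blow-up construction}

Let $p$ be an open type with field of germs $K$, and let $D\ne0$ be a definable vector field. We call $D$ \textbf{repelling} if there is $a>0$ with $v(a)>0$ and $Da>0$.

\begin{lemma}\label{lem_rescale}
If $D$ is not repelling, then $b=-D\eps/\eps$ is positive, and $\hat D=D/b$ satisfies
\begin{equation}\label{hardy}
\hat D\eps=-\eps,\qquad \hat Da=(-v(a)+o(1))\,a\quad\text{for all }a\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
We have $b\ge0$. If $b=0$, testing $\eps|a|^{\pm\gamma}$ with $\gamma>0$ small gives $Da=0$ for every $a\ne0$, which is excluded. For $\gamma<v(a)$, testing $|a|\eps^{-\gamma}$ gives $\hat Da/a\le-\gamma$. For $\gamma>v(a)$, testing $\eps^\gamma/|a|$ gives $\hat Da/a\ge-\gamma$.
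\end{proof}

For the rest of this subsection we assume that $D=\hat D$ satisfies \eqref{hardy}. Then $D$ does not decrease $v$, so it induces a derivation $D'$ on the residue field $K'$. This is the definable vector field whose components are the residues of $Du$. It plays the role of the vector field on the sphere of directions. Fix $\sigma\in(0,1)$ with
\begin{equation}\label{sigma}
v(Du-D'u)>2\sigma .
\end{equation}

We first show that the remaining coordinates $y$ have asymptotic expansions to all orders. The statement is a relative of the theorem of Grigoriev and Singer~\cite{GS} on exponents of series solutions. Let $\cP$ be the ring of finite sums $\sum c_\gamma\eps^\gamma$ with $c_\gamma\in K'$ and $\gamma\in\R$.

\begin{lemma}\label{lem_dense}
For every $a\in K$ and every $N$ there is $\theta\in\cP$ with $v(a-\theta)>N$.
\end{lemma}

\begin{proof}
Put $\mu(a)=\sup\{v(a-\theta):\theta\in\cP\}$ and $E=\{a:\mu(a)=\infty\}$. The ring $E$ is closed under real powers, by the binomial series about the leading term. It is closed under restricted analytic functions, by Taylor's formula at the residue of the argument. So $E\preceq K$ by (D1).

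Subtracting leading terms one after another produces the \emph{terms} of $a$. If $a\notin E$, there are infinitely many and their exponents increase to $\mu(a)$. The term of exponent $\gamma$, understood to be zero if absent, depends $K'$-linearly on $a$ as long as $\mu(a)>\gamma$.

Suppose that $a_0\notin E$. We may assume $v(a_0)\ge0$. Write $Du_i=D'u_i+\eps^\sigma a_i$, so that $v(a_i)\ge0$. Let $a$ be one of $a_0,a_1,\dots$ for which $\mu=\mu(a)<\infty$ is least, and let $t_n$ be its terms, with exponents $\gamma_n\uparrow\mu$. For a monomial $t=c\,\eps^\gamma$ put $\bar Dt=(D'c-\gamma c)\eps^\gamma$. Then
\begin{equation}\label{monomial}
Dt-\bar Dt=\eps^{\gamma+\sigma}\sum_{i\ge1}a_i\,\partial_{u_i}c,\qquad \bar Dt=(-\gamma+o(1))\,t .
\end{equation}

Let $v(h)\ge0$ and $\mu(h)\ge\mu$. We claim that $Dh$ has the same two properties, and that for exponents $\gamma<\mu$ close to $\mu$ its terms arise from those of $h$ by applying $\bar D$. Let $\theta$ be the finite sum of the terms of $h$ of exponent at most $\mu-\sigma/2$. By \eqref{monomial} and the choice of $\mu$ we have $\mu(D\theta)\ge\mu+\sigma$, so $D\theta$ has only finitely many terms below $\mu$. Every other term $t$ of $h$ satisfies $v(Dt-\bar Dt)>\mu$. As $D$ does not decrease $v$, the claim follows. Consequently the vector
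\[
\mathbf a=(a,Da,\dots,D^da)\in K^{d+1}
\]
has the term $(t_n,\bar Dt_n,\dots,\bar D^dt_n)$ for all large $n$.

Apply Lemma~\ref{lem_graph} to $\mathbf a$ and $I=\{v\ge\mu\}$. Here $m\le d$, because $\mathbf a$ is the germ of a map on $\R^d$. If $m\ge1$, then $v(\dist(b,Z_0))=\mu-3\eta$ with $\eta>0$. Since $v(b-\pi\mathbf a)\ge\mu$, there is $b_0\in E^m$ with $v(b-b_0)>\mu-\eta$. Taylor's formula gives
\[
v\bigl(\Gamma(b)-\Gamma(b_0)-D\Gamma(b_0)(b-b_0)\bigr)\ge2(\mu-\eta)-(\mu-3\eta)>\mu .
\]
Choose a unit vector $\lambda\in E^{d+1}$ orthogonal to the image of $D\Gamma(b_0)$. Then $\lambda\cdot\mathbf a\in E+I$. If $m=0$, this holds for every unit vector $\lambda\in E^{d+1}$.

Let $\lambda^0$ be the residue of $\lambda$. Subtract finitely many terms from $\mathbf a$, so that the rest $\mathbf a'$ satisfies $(\lambda-\lambda^0)\cdot\mathbf a'\in I$. Then $\lambda^0\cdot\mathbf a'\in E+I$ has only finitely many terms below $\mu$. Thus $\sum_i\lambda_i^0\bar D^it_n=0$ for all large $n$. Let $\lambda^*$ be the real unit vector infinitely close to $\lambda^0$. By \eqref{monomial}, the non-zero polynomial $\sum_i\lambda_i^*z^i$ vanishes at $-\gamma_n$ for all large $n$. This is impossible.
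\end{proof}

The field $D'$ need not be a gradient. We now isolate the consequence of the symmetry of the Hessian that survives. For any definable vector field $D$ put
\[
\fn=\{a\in K:|a|\le|Dh|\text{ for some bounded }h\in K\}.
\]
This is a convex subgroup, and it is non-zero if $D\ne0$. For square matrices over $K$ write $G[J]=(GJ+DG)G^{-1}$. We call $J$ \textbf{non-rotating} if $G[J]$ is symmetric modulo $\fn$ for some invertible $G$. We call $D$ non-rotating if its Jacobian matrix is. This does not depend on the coordinates, since a change of coordinates replaces $J$ by some $G[J]$.

An orthogonal matrix has bounded entries, so $G$ may be multiplied on the left by any orthogonal matrix. In particular, we can arrange either that $G$ is upper triangular or that $G[J]$ is diagonal modulo $\fn$.

\begin{lemma}\label{lem_rot}
Let $D\ne0$ be any definable vector field.
\begin{itemize}
\item[(a)] A block triangular matrix is non-rotating if and only if its diagonal blocks are.
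\item[(b)] If $D$ is non-rotating, then so is $\phi D$ for every $\phi>0$ in $K$.
\item[(c)] Along an open type that contains a box, $X$ is non-rotating.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume that the matrix $J$ is block upper triangular. If $G$ is upper triangular, the diagonal blocks of $G[J]$ are $G_{ii}[J_{ii}]$. Conversely, first treat each diagonal block. Then apply a matrix that is scalar on each block, chosen so that the off-diagonal blocks fall into $\fn$. It changes the diagonal blocks only by scalars.

(b) Let $\xi$ be the column of components of $D$, so that $D\xi=J\xi$. The Jacobian matrix of $\phi D$ is $\phi J+\xi(\nabla\phi)^T$. If $G\xi$ is the first basis vector, then the first column of $G[J]$ vanishes, and the added term affects only the first row. Since $\fn$ is multiplied by $\phi$, the claim follows from (a).

(c) For $G=g^{1/2}$ we have $G[J]=-G^{-1}(\partial_i\partial_jf)G^{-1}+O(|X|)$. Moreover $|X|\in\fn$, because the coordinates are bounded.
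\end{proof}

The next lemma describes one blow-up. The valuation of a vector or matrix is the least valuation of its entries.

\begin{lemma}\label{lem_blowup}
Let $D$ be non-rotating and satisfy \eqref{hardy} and \eqref{sigma}. Then $D'$ is zero or non-rotating. Moreover, for every $A\in p$ there are coordinates $(u,\eps,Z)$ with $Z=G_0(y-\theta)$, a matrix $\Lambda$, a diagonal matrix $S$ with entries $\pm1$, and a real $C>0$, such that $G_0$, $\theta$ and $\Lambda$ have entries in $K'\langle\eps\rangle$ and the following hold.
\begin{itemize}
\item[(a)] $\langle S\zeta,\Lambda\zeta\rangle\ge\frac12|\zeta|^2$ for all $\zeta$. Also $v(\Lambda)\ge-C$ and $v(Z)>2C+4$.
\item[(b)] Over some member of the type of $(u,\eps)$, the whole tube $\{|Z|\le1\}$ lies in $A$, and $|DZ-\Lambda Z|\le\frac18$ on it.
\item[(c)] The germs $DZ-\Lambda Z$ and $Du-D'u$, and their first derivatives in the coordinates $(u,\eps^\sigma,Z)$, have positive valuation.
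\end{itemize}
\end{lemma}

\begin{proof}
Let $N$ be large. The letter $C$ denotes real constants that do not depend on $N$. By Lemma~\ref{lem_dense} choose $\theta$ over $\cP$ such that $\eta=y-\theta$ has $v(\eta)>N$. All $\partial$-derivatives of $\theta$ have non-negative valuation. Write
\[
Du=D'u+F(u,\eps,\eta),\qquad D\eta=H(u,\eps,\eta).
\]
The distance to the boundary of an open member of $p$ is a positive germ, so it exceeds a power of $\eps$. Hence, for a suitable $C$, the tube $|\eta|\le\eps^C$ lies in $A$, and on it $F$, $H$ and their derivatives up to order three are bounded by $\eps^{-C}$. As germs, $v(F)>2\sigma$ and $v(H)>N$. It follows that
\begin{equation}\label{center}
v(F(u,\eps,0))>2\sigma,\qquad v(H(u,\eps,0))\ge N-C .
\end{equation}
By \eqref{abh}, the same bounds hold for their $\partial$-derivatives.

Let $J$ be the Jacobian matrix of $D$ in the variables $((u,\log\eps),\eta)$. Its entries lie in $K$. Let $J'$ be the Jacobian matrix of $D'$. By \eqref{center}, the block $J_{11}$ has non-negative valuation and residue $J'\oplus0$, and $v(J_{21})\ge N-C$. Choose an upper triangular $G$ such that $G[J]$ is symmetric modulo $\fn$. We can achieve $v(G^{\pm1})\ge-C$, because the change from $y$ to $\eta$ and its inverse have Jacobian matrices of non-negative valuation. By \eqref{hardy}, $\fn$ contains $\eps$ and consists of infinitesimals. For large $N$ the contribution of $J_{21}$ to $G[J]$ therefore lies in $\fn$. So $G_{11}[J_{11}]$ and $G_{22}[J_{22}]$ are symmetric modulo $\fn$.

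\emph{The field $D'$.} By the singular value decomposition we may assume that $G_{11}=\diag(\eps^{\gamma_i})\,U$ with $v(U^{\pm1})\ge0$. The matrix $W=U[J_{11}]$ satisfies $v(W)\ge0$ and
\[
\eps^{\gamma_i-\gamma_j}W_{ij}-\eps^{\gamma_j-\gamma_i}W_{ji}\in\fn .
\]
Thus $v(W_{ij})>0$ if $\gamma_i<\gamma_j$, and $W_{ij}-W_{ji}\in\fn$ if $\gamma_i=\gamma_j$. Residues of elements of $\fn$ lie in the corresponding group $\fn'$ of $(K',D')$. So the residue of $W$ is block triangular, with diagonal blocks that are symmetric modulo $\fn'$. If $D'\ne0$, Lemma~\ref{lem_rot}(a) shows that $J'\oplus0$ is non-rotating, and then that $J'$ is.

\emph{The coordinates $Z$.} We may assume that $G_{22}[J_{22}]=\diag(\lambda_i)+o(1)$. By Lemma~\ref{lem_dense} we may also assume that $G_{22}$ has entries in $\cP$. Choose a real $\kappa\in[N/2,N/2+3d]$ with $|\lambda_i+\kappa|\ge1$ for all $i$. Put $Z=\eps^{-\kappa}G_{22}\eta$, and let $S$ record the signs of the $\lambda_i+\kappa$. Let $\Lambda$ be the value at $\eta=0$ of
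\[
\kappa\,\mathrm{Id}+(G_{22}\,\partial_\eta H+DG_{22})\,G_{22}^{-1}.
\]
Then $\Lambda=\diag(\lambda_i+\kappa)+o(1)$ and $v(Z)\ge N-\kappa-C$, which gives (a).

On the tube $|Z|\le1$ we have $|\eta|\le\eps^{\kappa-C}$. The function $\eps^\kappa(DZ-\Lambda Z)$ equals $G_{22}H(u,\eps,0)$ plus terms that vanish to second order at $\eta=0$. So on this tube $DZ-\Lambda Z$, and its derivatives with respect to $Z$ and $\partial$, are bounded by $\eps^{N-\kappa-C}+\eps^{\kappa-C}$. The same bound holds for $F-F(u,\eps,0)$. Differentiating with respect to $\eps^\sigma$ instead of applying $\eps\partial_\eps$ costs a factor $O(\eps^{-\sigma})$. Together with \eqref{center}, this gives (b) and (c) for large $N$.
\end{proof}

\subsection{Controlling trajectories}

Fix an open type $p$ that contains the box $Q$, and a member $A_0\subset Q$ of $p$. We show that $A_0$ contains an open member of $p$ that is trapping or draining. We shrink $A_0$ whenever convenient.

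Put $K_0=K$ and $D_0=X$. Suppose that $(K_{j-1},D_{j-1})$ is defined, and that $D_{j-1}$ is neither zero nor repelling. The blow-up construction then gives a smallest scale $\eps_j$ of $K_{j-1}$ with valuation $v_j$, a positive $b_j\in K_{j-1}$, the field $\hat D_j=D_{j-1}/b_j$, and its residue $(K_j,D_j)$. The dimension drops at each step. So there is $r\le d$ such that $D_r$ is zero or repelling. By Lemmas~\ref{lem_rot} and~\ref{lem_blowup}, every $\hat D_j$ is non-rotating.

For $j\ge1$, every positive power of $\eps_j$ is smaller than all positive elements of $K_j$. By \eqref{hardy}, $b_j=o(1)$ for $j\ge2$. Put $\beta_j=b_1\cdots b_j$ and $\ell_j=\log(1/\eps_j)$, and along arcs put $\beta_0=1$ and $\ell_0=t$. Induction on $j\ge1$ shows that for each $a\in K_j$ there is $\gamma>0$ with
\begin{equation}\label{levels}
Xa=\beta_j\bigl(D_ja+O(\eps_j^\gamma)\bigr),\qquad\text{and that}\qquad X\ell_j=(1+o(1))\beta_j .
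\end{equation}
Since $b_j$ exceeds a power of $\eps_j$, there is $N$ such that $X\ell_{j-1}\le X(\eps_j^{-N})$ on $A_0$ for $1\le j\le r$. Consider an arc in $A_0$, defined on $[0,t]$, at whose initial point all $1/\eps_j$ are at most $H$, where $H\ge1$. Integration gives $\ell_{j-1}(t)\le H+e^{N\ell_j(t)}$. Hence there is $k$, independent of the arc, with
\begin{equation}\label{clock}
\max\{t,\ell_1(t),\dots,\ell_r(t)\}\le\exp_k\bigl(H+\ell_r(t)\bigr).
\end{equation}

\begin{lemma}\label{lem_repel}
If $D_r$ is repelling, then some member of $p$ is draining.
\end{lemma}

\begin{proof}
Let $a\in K_r$ be as in the definition of repelling. Then $D_ra$ exceeds a power of $a$. By \eqref{levels}, $X\ell_r\le-X(a^{-N'})$ on $A_0$ for some $N'$. Thus $\ell_r(t)\le\ell_r(0)+a(x)^{-N'}$ along an arc in $A_0$ that starts at $x$. By \eqref{clock}, its duration is at most $\exp_k(h(x))$ for a definable function $h$. Now apply (D2).
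\end{proof}

From now on let $D_r=0$. If $r=0$, then $X$ vanishes on a member of $p$, and all subsets of that member are trapping. So let $r\ge1$. Taking leading terms repeatedly, we can write every non-zero germ as
\[
(1+o(1))\,a_*\,\eps_1^{\gamma_1}\cdots\eps_r^{\gamma_r},\qquad a_*\in K_r .
\]
This has two consequences. First, there is an infinitesimal $b_*\in K_r\langle\eps_r\rangle$ with $b_j\le b_*$ for all $j\ge2$. Second, either $\beta_r\ge\eps_r^{-\gamma}$ for some $\gamma>0$, or $\beta_r\le\beta_*$ for some $\beta_*\in K_r$. In the former case $X(\eps_r^\gamma)\le-\gamma/2$. Then the arcs in some member of $p$ have bounded duration, and that member is draining. So we assume that $\beta_r\le\beta_*$.

Choose bounded coordinates $u_j$ for $K_j$ such that $u_{j-1}=(u_j,\eps_j,y_j)$, and write $c=u_r$. Choose one $\sigma$ that satisfies \eqref{sigma} at every level, and put $e_j=\eps_j^\sigma$. We may assume that $A_0$ is open, that $u_0$ is a chart on it, and that on $A_0$
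\begin{equation}\label{fixed}
\begin{gathered}
\tfrac12\le X\ell_j/\beta_j\le2,\qquad |Xu_j/\beta_j-D_ju_j|\le\eps_j^{2\sigma},\qquad |Xc|\le-Xe_r,\\
\eps_j^N\le b_j,\qquad b_j\le b_*\ \ (j\ge2),\qquad \beta_r\le\beta_* .
\end{gathered}
\end{equation}

For $j=1,\dots,r$ in turn, apply Lemma~\ref{lem_blowup} to $\hat D_j$ and $A_{j-1}$. This gives $Z_j$, $\Lambda_j$, $S_j$ and $C_j$. Choose an open member $A_j$ of the type of $u_j$, a positive continuous definable function $\psi_j$ on it, and a number $M_j$, as follows. Over $\{u_j\in A_j,\ 0<\eps_j\le\psi_j(u_j)\}$ the data are $C^1$, the inequality in (a) and assertion (b) hold, and
\begin{equation}\label{Zbound}
|\partial Z_j/\partial u_{j-1}|\le\eps_j^{-M_j}\quad\text{on the tube }|Z_j|\le1 .
\end{equation}
If $j<r$, we also require that $\eps_{j+1}<\frac12$ and $\psi_j\ge\eps_{j+1}^{M_j}$ on $A_j$. We obtain bounded coordinates
\[
z=(Z_1,e_1,\dots,Z_r,e_r,c)
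\]
for $K$. Let $z^+$ consist of those components of the $Z_j$ for which $S_j$ has the entry $+1$, and let $z^-$ consist of all other components of $z$.

\begin{lemma}\label{lem_unstable}
If $z^+$ is non-empty, then some member of $p$ is draining.
\end{lemma}

\begin{proof}
Put $Y=X/\beta_r$ and $\phi_j=\beta_j/\beta_r$. For $j\ge1$ we have $\phi_j\in K_j$ and $\phi_j\ge1$. Write $a\approx a'$ if the gradient of $a-a'$ with respect to $z$ is infinitesimal. We claim that
\begin{equation}\label{normalform}
YZ_j\approx\phi_j\Lambda_jZ_j,\qquad Ye_j\approx-\sigma\phi_je_j,\qquad Yc\approx0 .
\end{equation}
Indeed, let $Y_j=\phi_jD_j$. Then $Y_r=0$, $Y_0=Y$ and $Y_{j-1}=\phi_j\hat D_j$. The property in Lemma~\ref{lem_blowup}(c) persists when we multiply by elements of $K_j$ or change coordinates in $K_j$. So $Y_{j-1}$ satisfies the first two relations at level $j$, and $Y_{j-1}a\approx Y_ja$ for $a\in K_j$. This proves \eqref{normalform}.

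Next we turn \eqref{normalform} into an estimate for pairs of points $z,z'$. Let $\tau>0$ be real. By (D4), a germ with infinitesimal gradient is $\tau$-Lipschitz on a member of $p$. Each main term in \eqref{normalform} has the form $\Lambda\zeta$, where $\zeta=Z_j$ or $\zeta=e_j$. In each case there is a germ $0<h\le1$ such that
\[
h|\Lambda|\le1,\qquad \nabla h=O(1),\qquad\nabla(h\Lambda)=O(1),\qquad\zeta=o(h^2).
\]
For $\zeta=Z_j$ take $h=\eps_j^{C_j+2}$, and use Lemma~\ref{lem_blowup}(a) and \eqref{abh}. For $\zeta=e_j$ take a high power of $\eps_{j+1}$, or $h=1$ if $j=r$. By (D4), $h$ and $h\Lambda$ are Lipschitz on a member of $p$. Let primes denote values at $z'$, and suppose that $h'\le h$. From
\[
h'(\Lambda-\Lambda')=(h\Lambda-h'\Lambda')-(h-h')\Lambda
\]
we get $|\Lambda-\Lambda'|\le C|z-z'|/h'^2$. On a smaller member of $p$, therefore,
\[
|\Lambda\zeta-\Lambda'\zeta'-\Lambda(\zeta-\zeta')|\le\tau|z-z'| .
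\]
If $h\le h'$, the same holds with $\Lambda'(\zeta-\zeta')$ in place of $\Lambda(\zeta-\zeta')$.

Put $q(z)=|z^+|^2-|z^-|^2$. Take $\tau$ small and use Lemma~\ref{lem_blowup}(a). We find an open member $B\subset A_0$ of $p$ on which $|z^+|\le\eps_r\le1$, and such that any two $Y$-trajectories $z(s),z'(s)$ in $B$ satisfy
\[
\frac12\frac d{ds}\,q(z-z')\ge\frac12|z^+-z'^+|^2-\frac18|z-z'|^2 .
\]
The right side is positive wherever $q(z-z')>0$. So once $q(z-z')$ is positive, it increases.

Let $F_s$ be the open set of points whose $Y$-trajectory stays in $B$ during $[0,s]$. At time $s$ such a trajectory has $|z^+|\le e^{-s/2}$, by \eqref{fixed}. Hence $q(z-z')\le4e^{-s}$ for all $z,z'\in F_s$. Each slice of $F_s$ with $z^-$ fixed thus has diameter at most $2e^{-s/2}$. By Fubini's theorem, $F_s$ has measure at most $Ce^{-s/2}$ in the coordinates $z$.

Let $h_0\ge1$ be a definable function on $B$ that bounds all $1/\eps_j$ and the density of $\vol$ with respect to $dz$. By (D2) there is $H$, polynomial in $1/\delta$, with $\vol\{h_0>H\}\le\delta/2$. Choose $s$ with $CHe^{-s/2}=\delta/2$. Then $F_s\cup\{h_0>H\}$ has volume at most $\delta$. A trajectory that starts at any other point of $B$ has $\ell_r\le\log H+2s$ until it leaves $B$. By \eqref{clock}, it leaves by time $\exp_k(2H+2s)$.
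\end{proof}

\begin{lemma}\label{lem_stable}
If $z^+$ is empty, then $A_0$ contains an open trapping member of $p$.
\end{lemma}

\begin{proof}
Choose $M\ge\max_jM_j$ with $2\sigma M\ge N+3+\max_jM_j$. The conditions
\[
c\in A_r,\qquad\eps_r<\min\{\tfrac12,\psi_r(c)\},\qquad 8Mb_*<1
\]
hold on a set $\{c\in U,\ 0<e_r<\psi_0(c)\}$, where $U$ is an open member of the type of $c$ on which $\psi_0>0$ and $\beta_*$ are continuous. Let $\psi(c)$ be the distance from $(c,0)$ to $\{(c',e):c'\notin U\text{ or }e\ge\psi_0(c')\}$. This function is $1$-Lipschitz, it is positive exactly on $U$, and $\psi\le\psi_0$ there. Define $B$ by
\[
|Z_j|<1\quad(1\le j\le r),\qquad 0<\eps_{j-1}<\eps_j^M\quad(2\le j\le r),\qquad0<e_r<\psi(c).
\]
Then $B\in p$. By descending induction on $j$, we have $u_j\in A_j$ on $B$. The same is true on the faces $|Z_j|=1$ and $\eps_{j-1}=\eps_j^M$. So $B$ and these faces lie in $A_0$.

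On the face $|Z_j|=1$, we have $|XZ_j/\beta_j-\hat D_jZ_j|\le\eps_j^{-M_j-N}\eps_{j-1}^{2\sigma}\le\frac18$ by \eqref{fixed} and \eqref{Zbound}. For $j=1$ the left side is zero. Since $S_j=-\mathrm{Id}$, Lemma~\ref{lem_blowup} gives $\langle Z_j,XZ_j\rangle\le-\beta_j/4$. On the face $\ell_{j-1}=M\ell_j$,
\[
X(\ell_{j-1}-M\ell_j)\ge\beta_{j-1}(\tfrac12-2Mb_j)>0 .
\]
Thus $X$ points strictly inward along all these faces.

Suppose that a trajectory lies in $B$ during $[0,t_*)$, where $t_*<\infty$. By \eqref{fixed}, $\psi(c)-e_r$ does not decrease, and $c$ stays in a compact subset of $U$. Then $\beta_r$ is bounded. Hence $\ell_r$ is bounded, and by \eqref{clock} so are all $\ell_j$. The trajectory therefore stays in a compact subset of the union of $B$ and its faces. It cannot arrive at a face, so it is in $B$ at time $t_*$ as well.
\end{proof}

\subsection{Completing the proof}

Let $p$ be an open type that contains $Q$, and let $A_0$ be whichever of $A$ and $Q\setminus A$ belongs to $p$. Subsets of draining sets are draining. So the previous subsection provides an open member $B_p\subset A_0$ of $p$ that is trapping or draining.

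Suppose that no finite union of the sets $B_p$ covers $Q$ up to a set of dimension less than $d$. Then the sets $Q\setminus B_p$, together with the complements in $Q$ of all definable sets of dimension less than $d$, have the finite intersection property. They belong to a common open type $p'$. This type contains both $B_{p'}$ and $Q\setminus B_{p'}$, which is absurd. This proves Theorem~\ref{thm_local}.

\appendix

\section{Uniform non-oscillation}\label{app}

We prove Theorem~\ref{thm_uniform}. The choice of the graph, the two systems of polar coordinates, and the plan of separating the values of $f$ by levels that can only be crossed downwards are due to Ding~\cite{Ding}. The use of a maximal filter with unbounded alternation follows~\cite{DJK}. Our filter consists of definable sets rather than sets of times, and this is what makes the result uniform.

\subsection{Reduction to a tube}

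Suppose that the theorem fails for $Q$ and $A$. Call a definable subset of $Q$ \emph{active} if it contains arcs that alternate arbitrarily often between $A$ and $Q\setminus A$. By Zorn's lemma there is a maximal filter $\cF$ of active sets. It has the following \emph{splitting property}.

\medskip

\emph{Let $T\in\cF$ and let $T_1,\dots,T_n\subset Q$ be definable. If the time interval of each arc in $T$ can be cut into a bounded number of intervals, each mapped into some $T_i$, then some $T_i$ belongs to $\cF$.}

\medskip

Otherwise, by maximality, $T_i\cap T_i'$ is inactive for suitable $T_i'\in\cF$. Then $T\cap\bigcap_iT_i'\in\cF$ is inactive too, a contradiction.

Let $\R^*$ be a sufficiently saturated elementary extension of $\R$, and let $\Omega\subset(\R^*)^d$ be the intersection of the members of $\cF$. A definable condition holds on $\Omega$ if and only if it holds on a member of $\cF$. The set $\Omega$ meets both $A$ and its complement.

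We say that a bounded definable map is \emph{almost constant} if its values on $\Omega$ are infinitely close to one real vector. By the splitting property, this is the case if its variation along the arcs in some member of $\cF$ is uniformly bounded. In particular $x$ is almost constant.

\begin{lemma}\label{lem_tube}
There are a graph $\Gamma$ of dimension $m<d$, a definable $g(\Gamma)$-orthonormal normal frame $N$, and an open type $q$ in $\R^m$ with field of germs $K_q$, with the following properties. The formula $x=\Gamma(b)+N(b)y$ defines coordinates on an open definable set containing $\Omega$. On $\Omega$ the point $b$ has type $q$, and $r=|y|$ satisfies
\begin{equation}\label{thin}
r=o(1),\qquad r=o(\dist(b,Z))\quad\text{for all definable $Z\ne\emptyset$ with }\dim Z<m .
\end{equation}
Moreover, none of the following holds on $\Omega$.
\begin{itemize}
\item[(i)] $r=0$.
\item[(ii)] For some positive $\rho\in K_q$, the map $y/\rho(b)$ is almost constant with non-zero value.
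\item[(iii)] $r>0$, the type of $(b,r)$ is constant, and $y/r$ is almost constant.
\end{itemize}
\end{lemma}

\begin{proof}
Definable sets are Boolean combinations of open ones. So there is $a\in\Omega$ such that the family $\mathcal O$ of open definable sets that contain $a$, but not all of $\Omega$, is non-empty. Let $I$ be the convex subgroup generated by the distances $\dist(a,O^c)$, $O\in\mathcal O$. It consists of infinitesimals. An open definable set that contains $a+I^d$ cannot belong to $\mathcal O$, so it contains $\Omega$.

The set $a+I^d$ meets $\partial O$ for $O\in\mathcal O$. Lemma~\ref{lem_graph} with $E=\R$ therefore gives a graph $\Gamma$ of dimension $m<d$ and a point $b_0$. Its type $q$ is open, and all points of $b_0+I^m$ have type $q$. Choose $N$ of class $C^2$ on an open member of $q$. By (D3) there is $Z_0$, containing the boundary of this member, with $\|D^2\Gamma\|+\|DN\|\le C/\dist(b,Z_0)$.

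For small real $\lambda>0$, the differential of $(b,y)\mapsto\Gamma(b)+N(b)y$ is uniformly invertible and nearly constant on the ball of radius $\sqrt\lambda\,\dist(b,Z_0)$ about $(b,0)$. Applying $\pi$ shows that two points of $\{|y|<\lambda\,\dist(b,Z_0)\}$ with the same image lie in one such ball. So the map is a diffeomorphism on this set. If $m=0$ it is simply affine. The points of $a+I^d$ have coordinates with $|b-b_0|,|y|\in I$. Each of the claims about $b$ and $r$ is a family of open definable conditions that hold on $a+I^d$. So they hold on $\Omega$.

In case (i) all points of $\Omega$ would have the same type, which is false. In cases (ii) and (iii), let $s=\rho(b)$ or $s=r$, respectively. Let $w_0$ be the real value of $y/s$, and put $\bar x=\Gamma(b)+sN(b)w_0$. Then $|x-\bar x|=o(s)$ on $\Omega$. At $a$ we have $s\in I$, so there $\dist(\bar x,O^c)\ge\lambda s$ for some $O\in\mathcal O$ and some real $\lambda>0$. This is a condition on the type of $b$, or of $(b,r)$, so it holds throughout $\Omega$. Hence $\Omega\subset O$, a contradiction.
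\end{proof}

\subsection{Normal polar coordinates}

We use two systems of coordinates of the form
\[
x=\Gamma(b)+R\,W(\xi,w).
\]
The base point $\xi$ is considered along an open type with field of germs $L$, and $R\in L$. Write $\langle\cdot,\cdot\rangle$ for $g(\Gamma(b))$.

\emph{Spheres.} Here $\xi=(b,r)$ has a type $q'$ that extends $q$ and satisfies \eqref{thin}, and for each positive $\rho\in K_q$ either $r=o(\rho)$ or $\rho=o(r)$. We put $R=r>0$, $|w|=1$, $W=Nw$ and $\tau=0$.

\emph{Caps.} Here $\xi=b$ has type $q$, and $R=\rho\in K_q$ is positive and satisfies \eqref{thin} in place of $r$. Let $\rho^\sharp$ be the gradient of $\rho$ along the graph. It is infinitesimal by (D3). For $|w|\le1$ put $W=Nw-\tau\rho^\sharp$, where $\tau$ is the bounded root of $\langle\rho^\sharp,\rho^\sharp\rangle\tau^2-2\tau+|w|^2-1=0$.

After rescaling by $\rho$ about a point of type $q$, the cap map and the map $(b,w)\mapsto\Gamma+\rho Nw$ are infinitely $C^1$-close to the same linear isomorphism, also for $|w|\le2$. They coincide for $|w|=1$. Hence the caps give coordinates on the set of points with $b$ of type $q$ and $r\le\rho(b)$. The new base point again has type $q$, we have $w=y/\rho+o(1)$, and the base point is unchanged where $r=\rho(b)$.

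In both systems,
\begin{equation}\label{small}
R|\nabla h|=O(h)\quad\text{for }h\in L,\qquad R|\nabla h|=o(1)\quad\text{for bounded }h\in L .
\end{equation}
For caps, the first bound follows from (D3) and \eqref{thin}. For spheres, (D3) and \eqref{thin} show that moving $b$ by at most $r$ changes each positive element of $K_q$ by a factor $1+o(1)$. So all points within $r/2$ of $\xi$ have type $q'$, and (D3) applies in the variables $\xi$. The second bound follows from the first by subtracting a real constant from $h$.

Put $F(\xi,w)=f(x)$ and $P=|\partial_wF|$, with the tangential derivative in the case of spheres. All estimates below are uniform in $w$, and it suffices to check them along sections $w\in L^{d-m}$. Indeed, if a definable subset of $L$ lies in a proper convex subgroup, then so does its supremum. For a definable $C^1$ function $\Phi(\xi,w)$ and a section $w$, the chain rule gives
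\begin{equation}\label{chain}
\partial_\xi\Phi=\nabla\bigl[\Phi(\xi,w(\xi))\bigr]-\partial_w\Phi\cdot\nabla w .
\end{equation}
With \eqref{small}, this yields $R|\partial_\xi(F-c)|=O(|F-c|+P)$ for every $c\in L$.

We now compute the metric. The vector $W$ is a smooth function of $w$ and of finitely many bounded germs $h_i\in L$. Include among these the entries of $\xi$, $D\Gamma$ and $DR$, and put $\|a\|_h=\sum_i|dh_i(a)|$. Then $|a|\le\|a\|_h$ and $R\|a\|_h=o(|a|)$. In both systems
\[
\langle d\Gamma(a),W\rangle=-\tau\,dR(a),\qquad\langle W,W\rangle=1+2\tau .
\]
For $H_a=d\Gamma(a)+dR(a)W$, these identities give
\[
\langle H_a,H_{a'}\rangle=B(a,a'):=\langle d\Gamma(a),d\Gamma(a')\rangle+dR(a)\,dR(a').
\]
The form $B$ does not depend on $w$, and $B^{\pm1}$ is bounded. Differentiating the two identities in a direction $(a',\omega)$ gives
\[
\langle H_a,dW(a',\omega)\rangle=-\langle D^2\Gamma(a,a'),W\rangle-\tau D^2R(a,a')+O(|a||a'|).
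\]
By the symmetry of second derivatives, this is $O(\|a\|_h|a'|)$. Since $dx(a,\omega)=H_a+R\,dW(a,\omega)$ and $g(x)=g(\Gamma)+O(R)$, we obtain
\begin{align*}
g((a,0),(a',0))&=B(a,a')+O(R\|a\|_h|a'|),\\
g((a,0),(0,\omega))&=O(R^2\|a\|_h|\omega|),\\
g((0,\omega),(0,\omega'))&=R^2\bigl(\omega\cdot\omega'+o(|\omega||\omega'|)\bigr).
\end{align*}

From now on a prime denotes $R^2\frac d{dt}$, and integrals along arcs refer to this rescaled time. For $c\in L$ put
\[
V_c=-R^2B^{-1}\nabla c,\qquad\fn_c=\{a\in L:|a|\le|V_ch|\text{ for some bounded }h\in L\}.
\]
By \eqref{small}, $\fn_c$ is a proper convex subgroup of $L$. The gradient equation reads
\[
w'=-\partial_wF+o(P)+O(\|\xi'\|_h),\qquad \xi'=V_c+O(R)\bigl(|F-c|+P+\|\xi'\|_h\bigr).
\]
The second relation gives $\|\xi'\|_h\le2\|V_c\|_h+o(|F-c|+P)$. So for $\nu=\|V_c\|_h\in\fn_c$, and for every larger $\nu$,
\begin{equation}\label{motion}
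\begin{aligned}
w'&=-\partial_wF+o(|F-c|+P)+O(\nu),\\
\xi'&=V_c+O(R)(|F-c|+P+\nu).
\end{aligned}
\end{equation}

\subsection{Motion in the fibers}

\begin{lemma}\label{lem_fiber}
In either system there are a member $U$ of the base type, a real $C$, and germs $c_1<\dots<c_k$ and $\nu_1,\dots,\nu_k\ge0$ in $L$, as follows. Put $s_i=(c_i+c_{i+1})/2$, $s_0=-\infty$ and $s_k=\infty$. Say that a point has index $i$ if $s_{i-1}<F\le s_i$.
\begin{itemize}
\item[(a)] The index does not increase along arcs over $U$.
\item[(b)] On an arc over $U$ of constant index $i$,
\[
|w'|+R^{-1}|\xi'-V_{c_i}|\le C(P+\nu_i),\qquad\int(P+\nu_i)\le C .
\]
\item[(c)] For each $c^*\in L$ there is a member of the base type over which every arc that begins in $\{F\le c^*\}$ and ends in $\{F\ge c^*\}$ satisfies $\int|w'|\le\frac14$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1. Special values.} Working in $L$, choose definably for each value $s$ of $F$ a point $w(s)$ that minimizes $P$ on $\{F=s\}$. There is a finite set of \emph{special values} such that, on each complementary interval in the range of $F$, the map $w$ is $C^1$ in $(\xi,s)$ and each $\partial_sw_j$ is monotone and of constant sign. We add $c^*$ to the special values.

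On each such interval put $\Psi=\sum_j\pm w_j(s)$, with signs chosen so that $\partial_s\Psi=\sum_j|\partial_sw_j|$. Then $\Psi$ is bounded, and $F(w(s))=s$ gives $P\,\partial_s\Psi(F)\ge1$. By monotonicity, $\partial_s\Psi$ is at most a constant divided by the distance to the special values. So $F$ is always within $O(P)$ of a special value.

Let $c_1<\dots<c_k$ be a maximal family of special values that includes $c^*$ and satisfies $c_i-c_j\notin\fn_{c_i}+\fn_{c_j}$ for $i\ne j$. By \eqref{small}, $(V_c-V_{\tilde c})h=o(c-\tilde c)$ for bounded $h$. It follows that every special value lies in some $c_j+\fn_{c_j}$. The elements of $\fn_{c_j}$ are $o(c_i-c_j)$ for $i\ne j$.

Fix $i$, and put $c=c_i$ and $G=F-c$. We conclude that on the band $s_{i-1}\le F\le s_i$ we have $|G|=O(P+\nu)$ for some $\nu\in\fn_c$, and that the special values in this band lie in $c+\fn_c$. After enlarging $\nu=\nu_i$, \eqref{motion} becomes
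\begin{equation}\label{band}
w'=-\partial_wF+o(P)+O(\nu),\qquad\xi'=V_c+O(R)(P+\nu).
\end{equation}
This gives the first estimate in (b). It also gives $h'=V_ch+o(P+\nu)$ for bounded $h\in L$.

\textbf{Step 2. A descent inequality.} Let $\Phi=\chi(\xi,F)$ be bounded on a definable part of the band, where $\chi$ is definable and $C^1$, and $\psi=\partial_s\chi\ge0$. By \eqref{chain} and \eqref{small},
\[
\partial_\xi\Phi(V_c)\in(1+\psi P)\,\fn_c,\qquad R|\partial_\xi\Phi|=o(1+\psi P).
\]
With \eqref{band} we find $\nu_\Phi\ge0$ in $\fn_c$ such that
\begin{equation}\label{descent}
\Phi'\le-\tfrac12\psi P^2+\nu_\Phi(1+\psi P)+o(P).
\end{equation}
Let $i<k$ and $\Delta=c_{i+1}-c_i$. On the level $F=s_i$ we have $\Delta=O(P)$, and the elements of $\fn_c$ are $o(\Delta)$. So \eqref{descent} for $\Phi=(F-s_i)/\Delta$ gives $\Phi'<0$ on this level. This proves (a).

For $\Phi=\Psi(F)$ we have $\psi P\ge1$. Hence $\Phi'\le-P/5$ wherever $P\ge8\nu_\Phi$ and $F$ is not special.

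\textbf{Step 3. The integral bound.} Suppose first that $\fn_c=0$. Then $V_c=0$, so $c$ is a real constant, and it is the only special value in the band. Since $f$ decreases strictly along non-constant arcs, such an arc meets $\{G=0\}$ at most once. Elsewhere $\Psi(F)'\le-P/5$, and (b) follows. If $c=c^*$, the arcs in (c) are constant.

Now let $\fn_c\ne0$. Choose a positive $\mu_0\in\fn_c$ so large that $\Psi(F)'\le-P/5$ on the part of the band where $|G|\ge\mu_0$, and that this part contains no special level. Apply \eqref{descent} to $G/\mu_0$ on $\{|G|\le\mu_0\}$, and let $\mu_1\in\fn_c$ be at least $\mu_0$ and at least the resulting $\nu_\Phi$. Define
\[
\Theta=\begin{cases}
G/\mu_1&\text{if }|G|\le\mu_0,\\
\pm\mu_0/\mu_1+\Psi(F)-\Psi(c\pm\mu_0)&\text{if }\pm G\ge\mu_0 .
\end{cases}
\]
This function is bounded and locally Lipschitz, and it has the sign of $G$. Where $|G|\le\mu_0$, write $\Theta=(\mu_0/\mu_1)(G/\mu_0)$. Then \eqref{descent} gives
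\[
\Theta'\le-\frac{P^2}{2\mu_1}+\mu_0+P+|(\mu_0/\mu_1)'|+o(P),
\]
and $-P^2/(2\mu_1)\le-2P+2\mu_1$. Where $|G|\ge\mu_0$, the function $\Theta$ differs from $\Psi(F)$ by a bounded germ of the base. So in both cases $\Theta'\le-P/6+\mu_2$ almost everywhere along arcs, for some $\mu_2\ge\nu$ in $\fn_c$.

Choose a bounded $h\in L$ with $V_ch\ge3\mu_2$. Over a suitable member of the base type,
\[
(\Theta-h)'\le-\tfrac17(P+\nu).
\]
This proves (b). By (a), an arc as in (c) stays in the band of $c=c^*$. It has $\Theta\le0$ at its beginning and $\Theta\ge0$ at its end. So $\int(P+\nu)$ is at most $7$ times the oscillation of $h$. This oscillation is arbitrarily small on suitable members of the base type, which proves (c).
\end{proof}

\subsection{Completing the proof}

Let $\cU$ be the set of positive $\rho\in K_q$ such that $r\le\rho(b)$ on $\Omega$. Let $\cL$ be the set of the other positive elements of $K_q$. Then $\cL<\cU$. By Lemma~\ref{lem_tube}, every real positive multiple of an element of $\cL$ satisfies \eqref{thin} and can serve as the radius of a cap.

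Suppose that some $\rho\in\cU$ has $\rho/2\in\cL$. In the caps of radius $\rho$, Lemma~\ref{lem_fiber} bounds the variation of $w$. So $w$ is almost constant, and so is $y/\rho$. Its value is non-zero, since $r>\rho/2$ somewhere on $\Omega$. This contradicts Lemma~\ref{lem_tube}(ii).

Hence $\cU$ and $\cL$ are invariant under multiplication by positive reals. The conditions $r>0$ and $\cL<r<\cU$ extend $q$ to a type $q'$ of the kind required for spheres. Apply Lemma~\ref{lem_fiber} to $q'$. The resulting set $U$ contains $\{b\in U_0,\ \rho_1(b)<r<\rho_2(b)\}$ for some $U_0\in q$, $\rho_1\in\cL\cup\{0\}$ and $\rho_2\in\cU$. We claim that $(b,r)$ has type $q'$ throughout $\Omega$. Then $y/r$ is almost constant by Lemma~\ref{lem_fiber}. This contradicts Lemma~\ref{lem_tube}(iii) and finishes the proof.

\textbf{The case $\cL=\emptyset$.} We must show that $r>0$ on $\Omega$. If $X$ is tangent to the graph along $q$, then an arc in a suitable member of $\cF$ either lies in the graph or misses it. Otherwise some $Xy_j$ is non-zero on the graph along $q$. It then has a constant sign on $\Omega$, because $r$ is smaller than all positive elements of $K_q$. So arcs in a suitable member of $\cF$ meet the graph at most once. In both cases the splitting property gives $r=0$ on $\Omega$ or $r>0$ on $\Omega$. The first alternative is excluded by Lemma~\ref{lem_tube}(i).

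\textbf{The case $\cL\ne\emptyset$.} We must show that $r>\rho$ on $\Omega$ for each $\rho\in\cL$, and we may enlarge $\rho$ within $\cL$. Assume that $\rho>4\rho_1$. On $\Omega$ we have $r|\nabla\rho|\le\rho$. Put $a_i=V_{c_i}\log(r/\rho)$, which is a definable function of $(b,r)$. By Lemma~\ref{lem_fiber}(b), on an arc of index $i$ with $r\ge\rho/2$ in a suitable member of $\cF$, the increment of $\log(r/\rho)$ differs from $\int a_i$ by at most a constant $C_1$.

Fix a real $\lambda>e^{C_1}$. Multiplying $\rho$ by a real constant changes neither $a_i$ nor $C_1$. Over $K_q$, each $a_i$ changes sign only finitely often as a function of $r$. So we may assume that each $a_i$ has constant sign on the shell $\rho\le r\le\lambda\rho$. Choose $T\in\cF$ on which all of this holds, and on which Lemma~\ref{lem_fiber}(c) applies to the caps of radius $\rho$ and to each $c^*=s_i(b,\rho(b))$.

Along an arc in $T$, the index does not increase as long as $r\ge\rho/2$. Consider a subarc in $\{r\le\rho\}$ that has both ends on $\{r=\rho\}$ and reaches $\{r\le\rho/2\}$. In cap coordinates it has $\int|w'|>\frac14$. At its ends the two systems have the same base point $b$. So by Lemma~\ref{lem_fiber}(c), its final index is at most its initial index. Therefore the index is non-increasing on the whole set of times at which $r\ge\rho$.

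Cut the arc into at most $k$ pieces, on each of which the index is constant at these times. No piece can cross the shell in both directions, because an outward crossing requires $a_i>0$ and an inward crossing requires $a_i<0$. So each piece consists of at most two intervals, each mapped into $\{r>\rho\}$ or into $\{r<\lambda\rho\}$. By the splitting property, one of these two sets contains $\Omega$. The second does not, since $\lambda\rho\in\cL$. Thus $r>\rho$ on $\Omega$, and Theorem~\ref{thm_uniform} is proved.

\end{document}
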